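\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Sharp Bounds for Two Classes of Rejection Envelopes for the Bivariate
Exponential Conditionals Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu [Efficient simulation of a bivariate exponential conditionals distribution,
arXiv:0909.4129] uses an envelope with one hyperbolic and one exponential
component, and reports an acceptance rate above 70\% for every value of the
dependence parameter $\delta$. We find how many components it takes to reach
$1-e^{-N}$, as $N\to\infty$. For positive mixtures of these two kinds of
component, truncated to arbitrary intervals, the number needed at the least
favorable $\delta$ has exact order $N^2$. If any two supports must be equal or
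disjoint, it is
$\pi^{-2}\{N^2/2+\frac43\sqrt{\log 2}\,N^{3/2}\}+O(N\log N)$. For mixtures of
independent pairs, with no restriction on their shapes, it is
$(2/\pi^2+o(1))N\log(\delta N)$, uniformly in $\delta\geq1$.

{\bf Keywords:} Bivariate exponential conditionals; exponential sums; lower
bound; mixture envelope; rejection algorithm.
\end{abstract}

\section{Introduction}
The bivariate exponential conditionals (BEC) family of Arnold and Strauss (1988)
consists of the densities proportional to
$$f(x,y)=\exp\{-(\beta x+\gamma y+\delta\beta\gamma xy)\},\quad x>0,\quad y>0.$$
We take $\delta>0$, and set the scale parameters $\beta,\gamma$ equal to one.
Arnold and Strauss proposed rejection from two independent exponentials. Yu
(2009), who calls this Algorithm A, noted that it breaks down for large $\delta$.
Yu's Algorithm B bounds the marginal $e^{-x}/(1+\delta x)$ by the hyperbola
$1/(1+\delta x)$ up to a cutoff and by a multiple of $e^{-x}$ beyond it, and then
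draws $Y$ given $X$. Its acceptance rate is provably bounded away from zero, and
numerically its worst value is about $0.716$.

We ask how far the two designs can be improved by adding components. Each of the
following is the least number of terms in an envelope whose rejection rate is at
most $e^{-N}$.
\begin{itemize}
\item For $n_A(\delta,N)$, the envelope bounds $f$, and its terms are arbitrary
products $u(x)v(y)$ of nonnegative integrable functions.
\item For $n_B^*(\delta,N)$, the envelope bounds the marginal. Each term is a
positive multiple of $1/(1+\delta x)$, or of $e^{-\lambda x}$ with any real rate
$\lambda$, restricted to an interval.
\item For $n_B(\delta,N)$, we also require any two of these intervals to be equal
or disjoint. We call such an envelope {\it piecewise}. Algorithm B uses one.
\end{itemize}
Our main results are that $\sup_\delta n_B^*(\delta,N)$ has exact order $N^2$,
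and that
\begin{equation}
\pi^2\sup_\delta n_B(\delta,N)=\Phi(N)+O(N\log N),\qquad
\Phi(M)=\frac{M^2}{2}+\frac43\sqrt{\log2}\,M^{3/2}.
\label{main}
\end{equation}
We also find $n_A$ asymptotically. It is unbounded in $\delta$.

The usual way to refine an envelope is to put one term on each of $n$ intervals.
See Gilks and Wild (1992), H\"ormann et al.\ (2004), and Raim et al.\ (2024),
whose weighted strips are close in spirit to Algorithm B. Tangent envelopes of
this type have rejection rates of order $n^{-2}$, whereas (\ref{main}) gives a
rate exponentially small in $\sqrt n$. Our lower bounds concern the envelopes just
defined. They do not restrict other methods, such as the acceptance-complement
method (Devroye, 2026), which avoids rejection when the normalizing constant is
available.

The closest mathematical work is on approximation by exponential sums; see Braess
and Hackbusch (2005) and Koyama (2023). The recent preprint arXiv:2612.31705 shows
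that the best uniform $n$-term error for $1/t$ on $[1,\infty)$ is
$\exp\{-\pi\sqrt{2n}+o(\sqrt n)\}$, and the same constant appears in the first
term of (\ref{main}). That result does not bound $n_B$ or $n_B^*$, because here
the hyperbola is itself a component and every component may be truncated. The
obstruction in our problem is the positivity of the weights.

Section 2 treats independent pairs. Section 3 constructs the piecewise envelope,
Section 4 proves the matching lower bound, and Section 5 allows the supports to
overlap.

\section{Mixtures of Independent Pairs}
Put $a=1/\delta$, $t=x+a$ and $\lambda=1+\delta y$. The joint density becomes
proportional to $e^{-\lambda t}$ on $t>a$, $\lambda>1$, with marginal and total
mass
$$\phi(t)=e^{-t}/t,\qquad Z=\int_a^\infty\phi(t)\,dt.$$
The hyperbola becomes $1/t$. For $\delta\geq1$ we have
$(1+\log\delta)/5\leq Z\leq1+\log\delta$. An envelope of mass $Z+\eta$ has
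rejection rate $\eta/(Z+\eta)$. If this is at most $e^{-N}$, then
\begin{equation}
\eta\leq2Ze^{-N}.
\label{eta}
\end{equation}
Throughout, $N$ is large and $C$ denotes an absolute constant that may change from
line to line. Estimates are uniform in $\delta$ unless $\delta$ is said to be
fixed. We write $\partial=d/dt$ and
$\hat\rho(t)=\int\rho(\lambda)e^{-\lambda t}d\lambda$. A {\it lobe} of a function
is a maximal interval on which it has no zero. Rolle's theorem, applied once for
each linear factor, gives the following rule.

\begin{description}
\item[(R)] If $P$ is a real polynomial of degree $d$ with only real zeros, and
$P(-\partial)F$ has no zero on $(0,\infty)$, then $F$ has at most $d$ zeros there,
counted with multiplicity.
\end{description}

\begin{proposition}
\label{prodprop}
(i) For $\delta>1$, an envelope that is a sum of $n$ nonnegative products has
acceptance rate at most $en(1+\log\delta)/\log^2\delta$.

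(ii) As $N\to\infty$, uniformly in $\delta\geq1$,
$$n_A(\delta,N)=(2/\pi^2+o(1))\,N\log(\delta N).$$
\end{proposition}

{\it Proof.} (i) Let the envelope be $\sum_i u_i(t)v_i(\lambda)$, with terms of
mass $m_i$. For $a<t<1$ we have $\sum_i\sqrt{u_i(t)v_i(1/t)}\geq e^{-1/2}$.
Integrating against $dt/t$ and using the Cauchy--Schwarz inequality twice gives
$$e^{-1/2}\log\delta\leq\sum\sqrt{m_i}\leq\Big(n\sum m_i\Big)^{1/2}.$$
The acceptance rate is $Z/\sum m_i$, so (i) follows.

(ii) The lower bound follows the approach of Micchelli and Pinkus (1978). By the
theorem of Hobby and Rice (1965), there is a function $h:(1,\infty)\to\{-1,1\}$
with at most $n$ sign changes such that $\int hv_i=0$ for all $i$. Hence
$\int_a^\infty|\hat h|\leq\eta$. Put $N'=N/\log N$, $\omega=2(N-2N')/\pi$, and
$r(\lambda)=\frac12\cos(\omega\log(\lambda-1))$ for $\lambda>1$. Then
$$\hat r(t)=\tfrac12e^{-t}\Re\{\Gamma(1+i\omega)t^{-1-i\omega}\}.$$
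Since $h-r$ has the sign of $h$, rule (R) shows that $\hat h-\hat r$ has at most
$n$ zeros.

Let $L=\log(\delta N')$. The interval $(a,N')$ contains at least $\omega L/\pi-2$
complete lobes of $\hat r$. Because
$|\Gamma(1+i\omega)|^2=\pi\omega/\sinh\pi\omega\geq e^{-\pi\omega}$, each has
$\int|\hat r|\geq e^{-N'-\pi\omega/2}/\omega\geq e^{N'-N}/N$. By (\ref{eta}), at
most $L$ of them have $\int|\hat h|\geq\int|\hat r|$. Each of the others contains
a point where $\hat h-\hat r$ has the sign of $-\hat r$. Thus
$n\geq\omega L/\pi-3-2L$, which is the required bound.

For the upper bound we use the classical identity
$$e^{-\lambda t}=\int_{-\infty}^\infty k_{\lambda,t}(w)\,dw,\qquad
k_{\lambda,t}(w)=\frac{2\lambda e^w}{\sqrt\pi}
\exp\{-\lambda^2e^{2w}-t^2e^{-2w}/4\}.$$
For each $w$ the integrand is a nonnegative product. Define $\theta\in(0,\pi/4)$
by $\cos2\theta=1/N$. By the same identity, the integral of $|k_{\lambda,t}|$
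along any horizontal line in $|\Im w|\leq\theta$ is at most
$\sqrt Ne^{-\lambda t/N}$. Also $k_{\lambda,t}\to0$ uniformly at the ends of this
strip. The error bound for the trapezoidal rule (Trefethen and Weideman, 2014,
Theorem 5.1) therefore gives, for all $\lambda,t,d>0$,
\begin{equation}
\Big|d\sum_{j\in\mathbb Z}k_{\lambda,t}(jd)-e^{-\lambda t}\Big|
\leq\tau e^{-\lambda t/N},\qquad \tau=\frac{2\sqrt N}{e^{2\pi\theta/d}-1}.
\label{trap}
\end{equation}
Choose $d$ so that $\tau=e^{-N}/N^3$. Then $1/d\sim2N/\pi^2$.

Let $g_1$ consist of the terms with $a/(4\sqrt N)\leq e^{jd}\leq2\sqrt N$. There
are at most $1+d^{-1}\log(8\delta N)$ of them. For $t>a$ and $\lambda>1$, the
expression in braces is at most $-4N$ in every omitted term, so there
$k_{\lambda,t}\leq\sqrt2e^{-2N}k_{\lambda/\sqrt2,\,t/\sqrt2}$. Applying
(\ref{trap}) again, we get
$|g_1-e^{-\lambda t}|\leq2\tau e^{-\lambda t/(2N)}$.

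With $J=\lceil\log_2\delta\rceil$, let $g_2=\exp\{-\lambda2^ja/(2N)\}$ on
$2^ja<t\leq2^{j+1}a$ for $0\leq j<J$, and let $g_2=\exp\{-(\lambda+t)/(4N)\}$ on
$t>2^Ja$. This is a sum of $J+1$ products. It dominates $e^{-\lambda t/(2N)}$, and
its mass is at most $2NJ+16N^2\leq CN^2Z$. So $g_1+2\tau g_2$ is an envelope with
$\eta\leq C\tau N^2Z\leq e^{-N}Z$, and it has the stated number of terms. \qed

\medskip
By (i), independent pairs need at least a constant times $\log\delta$ components
merely to match the acceptance rate of Algorithm B.

\section{A Rejection Algorithm with Many Components}
Put $\ell=\log4$, so that $\Phi'(M)=M+\sqrt{2\ell M}$. For an interval
$[p,q]\subset(0,\infty)$ write $\Delta=\log(q/p)$. We use two classical results.

\begin{description}
\item[(Z)] For each $m\geq1$ there is a Zolotarev function
$B(z)=\prod_{j=1}^m(z-s_j)/(z+s_j)$, with distinct $s_j\in(p,q)$, whose modulus
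attains its maximum $\sigma$ over $[p,q]$ in each of its $m+1$ lobes there.
Moreover
$$e^{-\pi^2m/(2\mu)}\leq\sigma\leq2e^{-\pi^2m/(2\mu)},\qquad
\Delta+\ell\chi(\Delta)\leq\mu\leq\Delta+\ell,$$
where $\mu$ is the Gr\"otzsch modulus of $p/q$ and
$\chi(\Delta)=(1-e^{-2\Delta})^{1/4}$. See Akhiezer (1990, Sections 50--51) and
Beckermann and Townsend (2017, Section 3). The bounds on $\mu$ follow from Olver
et al.\ (2010, (19.9.5)) and $2\log(1+\chi)\geq\ell\chi$.
\item[(K)] Given a Chebyshev system of $2k$ functions on $[0,\Lambda]$ and a
positive integrable weight, there is a positive measure with $k$ atoms in
$(0,\Lambda)$ that gives the $2k$ functions the same integrals (Karlin and
Studden, 1966, Chapter II).
\end{description}

The first lemma is a relative-error form of the familiar argument that bounds an
interpolation error by a Blaschke product.

\begin{lemma}
\label{compress}
Let $0<\rho\leq A$ on $[0,\Lambda]$ and $\rho=0$ elsewhere, with $A\geq e^{-N}$.
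Put $\alpha=1+1/N$. There is a sum $E$ of
$$k=\big\lceil\pi^{-2}(\alpha\Delta+\ell)\log\{8A(N+1)e^N\}\big\rceil$$
exponentials with positive weights such that $0\leq\hat\rho-E\leq e^{-N}/t$ on
$[p,q]$.
\end{lemma}

{\it Proof.} Take $B$ of degree $k$ for $[p^\alpha,q^\alpha]$, and put
$t_j=s_j^{1/\alpha}$. Apply (K) to the functions $e^{-t_j\lambda}$ and
$\lambda e^{-t_j\lambda}$. This gives $E=\sum w_ie^{-\lambda_it}$ such that
$F=\hat\rho-E$ has a double zero at each $t_j$. By (R) with
$P(\lambda)=\prod(\lambda-\lambda_i)^2$, these are all the zeros of $F$. Since
every $\lambda_i>0$, we have $F>0$ for large $t$. Hence
$E\leq\hat\rho\leq A/t$ for all $t>0$.

In the sector $|\arg z|<\pi/(2\alpha)$ we have $\Re z\geq|z|/(N+1)$, and so
$|zF(z)|\leq2A(N+1)$. The map $z\mapsto z^\alpha$ takes the sector onto the right
half-plane. By the Schwarz lemma, $tF(t)\leq2A(N+1)B(t^\alpha)^2$. Now use (Z).
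\qed

\medskip
Near the origin, $\phi(t)=1/t-\int_0^1e^{-\lambda t}d\lambda$, and the correction
to the hyperbola has the wrong sign for a mixture. We repair this by giving the
hyperbola slightly less than its full weight.

\begin{lemma}
\label{block}
Let $e^{-N}\leq p<q\leq N^{-3}$ and $M=N+\log q$. There is a sum $g$ of at most
$\pi^{-2}(\Delta+\ell)(M+C\log N)$ components with
$\phi\leq g\leq(1+14e^{-N})\phi$ on $[p,q]$.
\end{lemma}

{\it Proof.} Put $D=\lceil N\rceil$ and $c=2D^2q<1$. Let $\mathcal K$ be the
reproducing kernel for polynomials of degree less than $D$ in $L^2[0,1/q]$. Its
Legendre expansion gives $|\mathcal K|\leq D^2q$. Set
$v(\lambda)=\int_0^1\mathcal K(\lambda,s)\,ds$ on $[0,1/q]$ and $v=0$ elsewhere.
Then $|v|\leq c/2$, and $\int vP=\int_0^1P$ whenever $\deg P<D$.

For $t\leq q$, the function $e^{-\lambda t}$ is within $1/D!$ of such a polynomial
on $[0,1/q]$. Therefore
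$$\Big|\hat v(t)-\int_0^1e^{-\lambda t}d\lambda\Big|\leq(D^2+1)/D!\leq e^{-N}/t.$$
Let $\rho=c-v$ on $[0,\Lambda]$, where $\Lambda=N/p$. Then $0<\rho\leq3D^2q$
there, and
$$|\phi(t)-(1-c)/t-\hat\rho(t)|\leq2e^{-N}/t,\quad p\leq t\leq q.$$
Take $E$ from Lemma \ref{compress} with $A=3D^2q$, and put
$g=(1-c+3e^{-N})/t+E$. This has the stated number of terms, and
$0\leq g-\phi\leq5e^{-N}/t\leq14e^{-N}\phi$. \qed

\begin{proposition}
\label{upper}
For all $\delta>0$ we have $\pi^2n_B(\delta,N)\leq\Phi(N)+O(N\log N)$. For
$1\leq\delta\leq e^N$,
$$\pi^2n_B(\delta,N)\leq\Phi(N)-\Phi(N-\log\delta)+O(N\log N).$$
For fixed $\delta$, $\pi^2n_B(\delta,N)\leq(1+o(1))N\log N$.
\end{proposition}

{\it Proof.} Put $b=\max(a,N^{-3})$. We define $g$ on four ranges, of which the
first two may be empty.

On $a<t\leq e^{-N}$, take $g=1/t$.

Between $\max(a,e^{-N})$ and $N^{-3}$, cut at the knots $e^{-N}2^{j^2}$ and apply
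Lemma \ref{block} to each piece. In the coordinate $M=N+\log t$ the knots are
$M_j=\ell j^2/2$, and $\Phi(M_j)=\ell^2(j^4/8+j^3/3)$. For a complete piece,
$$(M_j-M_{j-1}+\ell)M_j=\ell^2(j^3/2+j^2/4)=\Phi(M_j)-\Phi(M_{j-1})+O(j).$$
There are at most two incomplete pieces. For each, $(\Delta+\ell)M$ exceeds the
increment of $\Phi$ by at most $\ell M+\Delta^2/2=O(N)$. There are $O(\sqrt N)$
pieces in all, and $\sum(\Delta+\ell)=O(N)$. So $\pi^2$ times the number of terms
is at most the increment of $\Phi$ over this range, plus $O(N\log N)$.

On $[b,b+N]$, apply Lemma \ref{compress} with $\rho=1$ on $[0,N/b]$. It gives
$1-2e^{-N}\leq tE(t)\leq1$, and we take $g=e^{-t}E/(1-2e^{-N})$. The number of
terms is $\pi^{-2}\{\log(1+N/b)+\ell\}(N+O(\log N))$. This is always
$O(N\log N)$, and it is asymptotic to $\pi^{-2}N\log N$ for fixed $\delta$.

On $t>b+N$, take $g=e^{-t}/(b+N)$. Since $Z\geq e^{-b-1}/(b+1)$, this term has
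mass at most $3e^{-N}Z$.

On the first three ranges $\phi\leq g\leq(1+14e^{-N})\phi$, so
$\eta\leq17e^{-N}Z$. Finally replace $N$ by $N+3$, which is absorbed by the error
terms. \qed

\medskip
The envelope is used as follows. We restore general $\beta$ and $\gamma$, and
continue the lettering of Yu (2009).

\medskip\noindent
{\bf Algorithm D.}
\begin{description}
\item[Step 0.] Construct $g$ and compute the masses of its components.
\item[Step 1.] Select a component with probability proportional to its mass, and
draw $T$ from it by inversion.
\item[Step 2.] Draw a uniform $u$. If $u>\phi(T)/g(T)$, go back to Step 1.
\item[Step 3.] Draw a standard exponential $W$ and return
$((T-a)/\beta,\ W/(\gamma\delta T))$.
\end{description}

\section{A Matching Lower Bound}
On any interval, either the hyperbola overshoots $\phi$, or it leaves a definite
multiple of $1/t$ for the exponentials to approximate. We handle the second case
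by comparison with an oscillating function, in the manner of de la Vall\'ee
Poussin.

\begin{lemma}
\label{one}
Let $g=H/t+\sum_{i=1}^kw_ie^{-\lambda_it}$, with $H\geq0$, $w_i>0$ and real
$\lambda_i$. With $\mu$ as in (Z),
$$\int_p^q|g-\phi|\geq
\frac{\min(q,1)\,e^{-q}\min(\Delta,1)}{C(k+1)^4}\,e^{-\pi^2(k+1)/\mu}.$$
\end{lemma}

{\it Proof.} Put $c=1-H$ and $q_1=\min(q,1)$. If $c\leq q_1/8$, then
$t(g-\phi)\geq1-e^{-t}-c\geq q_1/8$ for $t\geq q/2$. The integral is then at least
$(q_1/8)\min(\Delta,\log2)$, which suffices. So assume $c>q_1/8$, and take $B$
from (Z) with $m=2k+2$.

By partial fractions, $B(t)/t=\hat r(t)$ for a function $r$ on $(0,\infty)$. We
claim that $|r|<4m$. The transform of $\lambda r(\lambda)$ is $-(B(z)/z)'$, which
we invert along $\Re z=1/\lambda$. On that line $1/|z|\leq\lambda$ and
$\int|z|^{-2}|dz|=\pi\lambda$. Also $|B'(z)|\leq\sum2s_j/|z+s_j|^2$, so
$\int|B'|\,|dz|\leq2\pi m$. Hence $|r(\lambda)|\leq e(m+1/2)<4m$.

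Let $R(t)=ce^{-t}B(t)/(4mt)$. Then
$$g-\phi-R=\sum_iw_ie^{-\lambda_it}+H\int_0^1e^{-\lambda t}d\lambda
-c\int_1^\infty\Big(1+\frac{r(\lambda-1)}{4m}\Big)e^{-\lambda t}d\lambda.$$
Rule (R), with $P(\lambda)=(1-\lambda)\prod(\lambda-\lambda_i)^2$, shows that this
function has at most $2k+1$ zeros. But $R$ has $2k+3$ lobes in $[p,q]$. If each
had $\int|R|>\int|g-\phi|$, there would be $2k+2$ zeros. So $\int_p^q|g-\phi|$ is
at least the integral of $|R|$ over some lobe.

Choose $t_0$ in that lobe with $|B(t_0)|=\sigma$. Let $J\subset[p,q]$ contain
$t_0$ and have logarithmic length $d=\min(\Delta,1)/m$. The denominator of $B$
varies by a factor of at most $e$ on $J$, so its numerator $Q$ satisfies
$\max_J|Q|\leq e|Q(t_0)|$. Markov's inequality for polynomials gives
$|Q'|\leq2em^2|Q(t_0)|/|J|$ on $J$. Thus $|B|\geq\sigma/(2e)$ on a subinterval of
length $|J|/(4em^2)$ containing $t_0$. The integral of $|R|$ over the lobe is
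therefore at least $ce^{-q}\sigma d/(Cm^3)$, and (Z) finishes the proof. \qed

\begin{proposition}
\label{lower}
Uniformly in $1\leq\delta\leq e^N$,
$$\pi^2n_B(\delta,N)=\Phi(N)-\Phi(N-\log\delta)+O(N\log N),$$
and (\ref{main}) holds. For fixed $\delta>0$,
$n_B(\delta,N)\sim\pi^{-2}N\log N$.
\end{proposition}

{\it Proof.} By Proposition \ref{upper} only lower bounds are needed, and we may
assume the envelope has at most $N^2$ terms. Restrict its pieces to the range
$\max(N-\log\delta,\sqrt N)\leq N+\log t\leq N$. This loses at most
$\Phi(\sqrt N)=O(N)$ from the increment of $\Phi$. Discard the pieces with
$\Delta<N^{-2}$. Their total logarithmic length is at most one, so they also
account for $O(N)$.

Consider a remaining piece $[p,q]$ with $\nu\geq1$ terms, and put $M=N+\log q$.
Lemma \ref{one} and (\ref{eta}) give
\begin{equation}
\pi^2(\nu+1)\geq\mu(M-12\log N).
\label{piece}
\end{equation}
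We compare this with
$$\Theta=\Phi(M)-\Phi(M-\Delta)\leq M\Delta-\Delta^2/2+\Delta\sqrt{2\ell M}.$$
Fix $\Delta_0>0$ such that $\ell\chi(\Delta)\geq8\Delta$ for
$\Delta\leq\Delta_0$. For such a short piece, (\ref{piece}) gives
$\pi^2\nu\geq\mu M/4\geq2\Delta M\geq\Theta$.

If $\Delta_0<\Delta\leq\log N$, then $M\geq\sqrt N$ implies
$\ell\chi M\geq\Delta\sqrt{2\ell M}$. If $\Delta>\log N$, then
$\chi\geq1-N^{-2}$, and
$$\Delta\sqrt{2\ell M}-\Delta^2/2\leq\ell M\leq\ell\chi M+1.$$
In both cases $\mu M\geq\Theta-1$. Since $\mu\leq\Delta+\ell$ and
$\Delta>\Delta_0$, (\ref{piece}) yields $\pi^2\nu\geq\Theta-C\Delta\log N$.
Summing over the pieces proves the first claim. Taking $\delta=e^N$ gives
(\ref{main}).

For fixed $\delta$, use instead the range $a<t<N'=N/\log N$, and again discard
pieces with $\Delta<N^{-2}$. Lemma \ref{one} now gives
$\pi^2(\nu+1)\geq\mu(N-2N')$. So $\pi^2\nu\geq\Delta(N-2N')$ when
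$\Delta\leq\Delta_0$. The other $O(\log N)$ pieces satisfy the same bound with a
loss of $\pi^2$ each. As $\sum\Delta\sim\log N$, the last claim follows. \qed

\medskip
Let $\varepsilon_n$ be the supremum over $\delta$ of the best rejection rate of a
piecewise envelope with at most $n$ components. Inverting (\ref{main}) determines
it up to a power of $n$:
$$\varepsilon_n=\exp\Big\{-s+\frac43\sqrt{s\log2}+O(\log n)\Big\},\qquad
s=\pi\sqrt{2n}.$$

\section{Overlapping Components}
When supports overlap, one component can serve on many of the intervals between
consecutive endpoints, and the count in Section 4 fails. We show that the saving
is at most a constant factor.

\begin{proposition}
\label{overlap}
There is an absolute constant $c_0>0$ such that $n_B^*(e^N,N)\geq c_0N^2$ for all
large $N$. Hence $\sup_\delta n_B^*(\delta,N)$ has exact order $N^2$.
\end{proposition}

The proof removes the truncated exponentials with differential operators, working
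from short intervals up to long ones. It uses a standard propagation estimate.

\begin{lemma}
\label{prop}
Let $0<\xi\leq1/8$ and $0\leq L\leq N$. Suppose $F$ is analytic with
$|F|\leq e^N$ on a disc of radius $R$, and $|F|\leq e^{-L}$ on its horizontal
diameter outside a set of length $\xi^2R$. Then $|F|\leq Ce^{-L+C\xi N}$ on the
concentric disc of radius $\xi R$.
\end{lemma}

{\it Proof.} The Taylor polynomial of degree $d=\lceil3N\rceil$ is within $e^{-N}$
of $F$ on the disc of radius $R/2$. Remez's inequality bounds this polynomial by
$2e^{-L}\{(1+\xi)/(1-\xi)\}^d$ on the horizontal diameter of that disc.
Bernstein's inequality for ellipses extends the bound to the disc of radius
$\xi R$, at the cost of a factor $e^{2\xi d}$. \qed

\medskip
{\it Proof of Proposition \ref{overlap}.} Let $g$ be an envelope with $n$ terms
and $\eta\leq2(N+1)e^{-N}$. For $e^{-N/2}\leq b\leq1/2$, replace $g(t)$ by
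$bg(bt)$. This multiplies the rates by $b$, preserves the hyperbola, and replaces
$\phi$ by $\phi_b(t)=e^{-bt}/t$. We shall find absolute constants $\theta>0$ and
$K\geq4$ such that, with $m=\lfloor\theta N\rfloor$, the following holds after
this rescaling.

\begin{description}
\item[$(*)$] More than $m$ components have an endpoint in $(1,2)$, or more than
$m$ exponentials have rates in $[m/K,Km]$.
\end{description}

Granting this, take $b=(2K^2)^{-j}$ for $1\leq j\leq N/(2\log(2K^2))$. The windows
$(b,2b)$ are disjoint, and so are the ranges $[m/(Kb),Km/b]$. Each component is
counted at most three times, so $n\geq c_0N^2$. Now suppose that $(*)$ fails.

\medskip
{\it Notation.} For an open interval $I\subset(1,2)$, let $k(I)$ count the
components with an endpoint in $I$. Let $A_I$ be the sum of the exponentials
present throughout $I$, minus $\phi_b$, continued analytically to $\Re z>0$. That
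sum is positive and convex, and its integral over $I$ is at most one. Hence
\begin{equation}
|A_I(z)|\leq1/d\quad\text{if $\Re z\in I$ is at distance at least $d$ from the
ends of $I$.}
\label{size}
\end{equation}
Let $T_I$ be the product of the operators $(\partial+\lambda_i)/(N+|\lambda_i|)$
over the exponentials with an endpoint in $I$. If $I'\subset I$, then $T_{I'}$ is
a factor of $T_I$, and $T_IA_{I'}=T_IA_I$.

A product $T$ of $k\leq N$ such operators has the form $\sum_jp_j(\partial/N)^j$
with $2^{-k}\leq\sum|p_j|\leq1$; the lower bound follows by substituting $i$ for
$\partial/N$. Cauchy's estimate gives
\begin{equation}
|TF(z)|\leq d^{-k}\max_{|w-z|\leq d}|F(w)|,\quad 0<d\leq1.
\label{cauchy}
\end{equation}

Let $1/r_0$ be a large integer, and put $r_{j+1}=r_j^{10}$. Stop at the first $J$
with $r_J<N^{-2}$, so that $r_J\geq N^{-20}$. At level $j$, divide $(1,2)$ into
intervals of length $r=r_j$. Call such an interval {\it light} if
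$k(I)\leq N\sqrt r$. Its {\it core} consists of its points at distance at least
$4r^2$ from its ends.

\medskip
{\it Claim.} For each light $I$ at level $j$ there is an $H\in[0,1-b/4]$ such that
\begin{equation}
|T_I(A_I+H/z)|\leq e^{-L_j}\quad\text{for all complex $z$ within $r^3$ of the
core.}
\label{claim}
\end{equation}
Here $L_J=0.9N$ and $L_j=L_{j+1}-CN\sqrt{r_j}\log(1/r_j)$. The constants $C$ in
the proof of the claim do not depend on $r_0$. We fix $r_0$ so small that
$L_0\geq0.8N$.

At level $J$ a light interval contains no endpoint. So $T_I$ is the identity, and
$g-\phi_b=A_I+H/t$ on $I$ for some $H\geq0$. If $H>1-b/4$, then
$t(g-\phi_b)\geq H-e^{-b}\geq b/4$ on $I$. This gives $\eta\geq br/8$, which is
false. Next, $|A_I+H/t|\leq e^{-0.95N}$ on $I$ outside a set of length
$\eta e^{0.95N}\leq r^4$. Now (\ref{claim}) follows from (\ref{size}) and Lemma
\ref{prop} with $R=r^2$ and $\xi=r$.

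Let $I$ be light at a level $j<J$, and assume the claim for its subintervals of
length $r'=r^{10}$. Let $k\leq N\sqrt r$ be the order of $T_I$, and put
$\Omega=r^{-N\sqrt r}$. Each of $1/r$, $r^{-k}$, $e^{rN}$ and $N^k/k!$ is at most
$\Omega$. Call a quantity {\it small} if its modulus is at most
$\Omega^Ce^{-L_{j+1}}$. Put
$$V=T_IA_I,\qquad u=T_I(1/z),\qquad W=V'u-Vu'.$$
By (\ref{size}) and (\ref{cauchy}), the functions $V,V',u,u',W$ are bounded by
$\Omega^C\leq e^{N/10}$ when $\Re z\in I$ is at distance at least $r^2$ from the
ends.

Let $I'$ be a light subinterval, with constant $H'$. Then
$V+H'u=T_I(A_{I'}+H'/z)$. By (\ref{cauchy}) and the induction hypothesis, this is
small within $r'^3/2$ of the core of $I'$, and its derivative is small on that
core. Replacing $V$ by $V+H'u$ does not change $W$, so $W$ is small on that core.

Since $\sum k(I')\leq2k(I)\leq N$, the subintervals that are not light have total
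length at most $\sqrt{r'}=r^5$. Thus the cores of the light ones cover $I$ outside
a set of length $r^5+8r^{11}\leq r^4$. Let $I_2$ consist of the points of $I$ at
distance at least $2r^2$ from its ends. Lemma \ref{prop}, with $R=r^2$ and
$\xi=r$, shows that $W$ is small within $r^3$ of $I_2$.

We next find a horizontal line on which $u$ is bounded below. We have
$u=z^{-k-1}U(z)$, where $U(z)=\sum(-1)^jp_jj!N^{-j}z^{k-j}$. The moduli of the
coefficients of $U$ sum to at least $2^{-k}k!N^{-k}\geq\Omega^{-C}$. So, writing
$U=U_0\prod(z-z_i)$, we have $|U_0|\prod(1+|z_i|)\geq\Omega^{-C}$. For $z=x+iy$
with $|z|\leq3$, the ratio $|z-z_i|/(1+|z_i|)$ is at least $1/3$ if $|z_i|\geq6$,
and at least $|y-\Im z_i|/7$ otherwise. A monic polynomial of degree $d$ has
modulus at least $(Y/4)^d$ somewhere on $[0,Y]$. Hence there is a
$y\in[0,r'^3/2]$ with $|u(x+iy)|\geq\Omega^{-C}$ for all $x\in I$.

On the segment $I_2+iy$, the derivative $(V/u)'=W/u^2$ is therefore small. Some
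light $I'$ has a core that meets $I_2$, and $V/u+H'$ is small at a corresponding
point of the segment. Integrating, we find that $V+H'u$ is small on the whole
segment. Apply Lemma \ref{prop}, with $R=r^2$ and $\xi=2r$, at the centers $x+iy$
with $x$ in the core of $I$. This proves (\ref{claim}) with $H=H'$.

\medskip
{\it The contradiction.} Take $\theta\leq\sqrt{r_0}$, so that every interval at
level $0$ is light. Let $I$ be one of them, $t_0$ its midpoint, and $G=A_I+H/t$
the function in the claim. Then
$$G(t)=\sum w_ie^{-\lambda_it}+H\int_0^be^{-\lambda t}d\lambda
-(1-H)\int_b^\infty e^{-\lambda t}d\lambda.$$
Let $\Pi(v)$ be the product of $(\lambda_i-mv)/(N+|\lambda_i|)$ over the
exponentials that have an endpoint in $I$ or a rate in $[m/K,Km]$. Its degree is
at most $2m$. Put
$$\psi(v)=(v-1/K)(v-K)v^{2m}\Pi(v)^2,\qquad S^2=\int_1^2\Pi(v)^2dv.$$
Since $\psi\geq0$ at every $\lambda_i/m$ and on $[0,b/m]$,
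$$\psi(-\partial/m)G(t_0)\geq(1-H)\,m\int_{b/m}^\infty-\psi(v)e^{-mvt_0}dv.$$

The integrand is nonnegative on $[1/K,K]$, and $[1,2]$ contributes at least
$S^2e^{-4m}$. Expanding $\Pi$ in Legendre polynomials gives
\begin{equation}
|\Pi(v)|\leq S\{C(1+|v|)\}^{2m},\quad v\in\mathbb C.
\label{leg}
\end{equation}
So the ranges $v<1/K$ and $v>K$ contribute, in modulus, at most $S^2(C/K^2)^m$ and
$S^2\int_K^\infty(Cv^8e^{-v})^mdv$. Fix $K$ so that both are at most
$S^2e^{-6m}$. Also $|\Pi(iN/m)|\geq2^{-m}$, so (\ref{leg}) gives
$S\geq(\theta/C)^{2m}$. Since $1-H\geq b/4$, we obtain
$$\psi(-\partial/m)G(t_0)\geq b(\theta/C)^{4m}.$$

On the other hand, $\psi(-\partial/m)=\Psi(\partial/m)T_I$, where the polynomial
$\Psi$ has degree at most $7m$ and the moduli of its coefficients sum to at most
$4K$. By (\ref{claim}) and Cauchy's estimate,
$$|\psi(-\partial/m)G(t_0)|\leq4K(7/r_0^3)^{7m}e^{-0.8N}.$$
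As $r_0$ and $K$ are now absolute constants, it follows that
$b\leq(C/\theta)^{4\theta N}e^{-0.8N}$. For small enough $\theta$ this contradicts
$b\geq e^{-N/2}$. So $(*)$ holds. The upper bound of order $N^2$ follows from
$n_B^*\leq n_B$. \qed

\begin{table}[ht]
\caption{Least number of components for acceptance rate $1-e^{-N}$, as
$N\to\infty$.}
\begin{center}
\begin{tabular}{l|cc}
\hline
Envelope & fixed $\delta\geq1$ & supremum over $\delta$\\
\hline
independent pairs & $(2+o(1))N\log N/\pi^2$ & $\infty$\\
marginal, piecewise & $(1+o(1))N\log N/\pi^2$ & $\Phi(N)/\pi^2+O(N\log N)$\\
marginal, overlapping & at most the entry above & exact order $N^2$\\
\hline
\end{tabular}
\end{center}
\end{table}

Table 1 collects the results. Yu observed that the envelopes $e^{-x-y}$ for the
pair and $e^{-x}$ for the marginal have the same acceptance rate. With many
components the designs separate. Passing to a piecewise marginal envelope halves
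the count for fixed $\delta$, and makes it bounded in $\delta$. The leading
constant for overlapping supports remains open.

These results count components and do not measure set-up time, so Algorithm B
remains the natural choice for a few draws. For long runs, the envelope of
Section 3 built for $a<e^{-N}$ serves every $\delta\geq1$ after truncation at
$t=a$. Outside its tail $\phi/g\geq1-14e^{-N}$, so Step 2 of Algorithm D needs to
evaluate $g$ only with probability $O(e^{-N})$.

\end{document}
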